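# Support vector machines that can and cannot be calibrated

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines (SVMs) are usually turned into probabilistic predictors by applying an increasing function to their scores. This paper studies whether the result can attain the Bayes loss. For the Gaussian, Laplace, Matérn and other standard kernels it cannot. On every non-degenerate distribution with a density, and for every regularization schedule in the usual range, the SVM ranks a non-vanishing fraction of pairs of objects in the wrong order. The hinge loss alone does not cause this failure: for some universal kernels, a Venn–Abers predictor built on the SVM is consistent for every distribution with a density. Among prefix kernels we determine exactly which have this property. Under mild regularity conditions, consistency is also restored by an arbitrarily small perturbation of the Gaussian kernel.

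## 1 Introduction

Platt's scaling [14], isotonic regression [22], and the inductive Venn–Abers predictor (IVAP) of Vovk, Petej, and Fedorova [20] all convert scores into probabilities by a nondecreasing map. Their classical application is to SVMs, whose scores converge to $\pm1$ when the kernel is universal [23].

Two opposite expectations have been formed about this situation. Bartlett, Jordan, and McAuliffe [3] conclude that asymptotically the scores carry no information about the class probabilities. Section 5.1 of [20] computes the loss that the clustering inflicts on a sigmoid, but sees no obstacle to isotonic regression attaining the Bayes loss.

Convergence to $\pm1$ cannot settle the matter. Isotonic regression uses only the order of the scores, and within each cluster that order is determined by a term that tends to zero. We analyse this term and find that the answer depends on the roughness of the kernel:

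- For analytic radial kernels (such as the Gaussian) and radial kernels of finite smoothness (such as the Laplace and Matérn kernels), no nondecreasing calibrator is consistent, even one chosen with knowledge of the distribution (Theorem 1).
- Kernels that depend on the length of the common prefix of two objects obey an exact dichotomy. Calibration either succeeds for all distributions with a density or fails for all non-degenerate ones (Theorem 2).
- For radial kernels with a logarithmic modulus of continuity, calibration succeeds under a standard approximation condition (Theorem 3).

In the successful cases, the distance from the score to $\pm1$ is asymptotically a known multiple of the odds against the more likely label.

Section 2 collects basic facts about SVMs. Sections 3–5 treat the three classes of kernels. Section 6 draws the consequences for IVAPs and cross-Venn–Abers predictors (CVAPs), and Section 7 compares the results with earlier work.

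## 2 Support vector machines

The object space $\mathbf X$ is a compact metric space. The kernel $k$ is continuous, satisfies $k(x,x)=1$, and is *universal*: its reproducing kernel Hilbert space $H$ is dense in $C(\mathbf X)$. The training observations $(X_1,Y_1),\dots,(X_m,Y_m)$ and the test observation $(X,Y)$ are i.i.d., with labels in $\{-1,1\}$. The distribution $\mu$ of $X$ has no atoms. Set
$$
\eta(x):=\mathbb P(Y=1\mid X=x),\qquad s:=\operatorname{sign}(2\eta-1),\qquad \omega:=\frac{\min(\eta,1-\eta)}{\max(\eta,1-\eta)}.
$$

With $\phi(t):=(1-t)^+$, the *SVM* $f=f_m$ is the minimizer over $H$ of
$$
\frac C2\|f\|^2+\sum_{i=1}^m\phi(Y_if(X_i)).
$$
As in [20], the kernel is fixed, $C=C_m\to\infty$, and $C=o(m)$. The optimality conditions are
$$
f=\frac1C\sum_{i=1}^m\beta_ik(X_i,\cdot),\quad \beta_i=\alpha_iY_i,\quad \alpha_i\in[0,1],\quad
\alpha_i=\begin{cases}1&\text{if }Y_if(X_i)<1,\\0&\text{if }Y_if(X_i)>1.\end{cases}\tag{1}
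$$
The $\alpha_i$ are almost surely unique, since universal kernels are strictly positive definite.

The error that remains after the best possible calibration is
$$
\Gamma_m:=\inf_g\int\bigl(g(f_m(x))-\eta(x)\bigr)^2\,\mu(dx),
$$
where $g$ ranges over the nondecreasing functions $\mathbb R\to[0,1]$. By Pinsker's inequality, every such $g$ has excess log loss at least $2\Gamma_m$ nats.

We call the distribution *noisy* if $\eta(X)\notin\{0,1/2,1\}$ almost surely. We call it *non-degenerate* if, in addition, $\mu\{\eta<1/2\}>0$ and $\eta$ is not almost surely constant on $\{\eta>1/2\}$. (The roles of the two labels can be exchanged.) Throughout, $m$ is sufficiently large, and $K$ denotes constants that do not depend on $m$.

**Lemma 1.**

(a) *For every bounded measurable $u$, $\frac1m\sum_i\beta_iu(X_i)\to0$ in $L^1$.*

(b) *Let $f^+$ be the SVM, with the same $C$, after an observation $(x,y)$ is added, and let $\alpha^+$ be the coefficient of that observation. Let $v(x)$ be the squared distance in $H$ from $k(x,\cdot)$ to the span of the $k(X_i,\cdot)$. Then $\|f^+-f\|\le1/C$, and $\alpha^+>0$ implies $1-yf(x)\ge\alpha^+v(x)/C$.*

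(c) *If the distribution is noisy, then $f(X)\to s(X)$ in probability. Moreover, for every measurable $D\subseteq\{\eta>1/2\}$, in $L^1$,*
$$
\frac1m\sum_{i:X_i\in D,\,Y_i=1}\frac{\alpha_i}{\eta(X_i)}\to\int_D\omega\,d\mu,\qquad
\frac1m\sum_{i:X_i\in D,\,Y_i=1}\frac{1-\alpha_i}{\eta(X_i)}\to\int_D(1-\omega)\,d\mu.\tag{2}
$$

*Proof.* (a) Comparison with the zero function gives $\|f\|^2\le2m/C$. For $u\in H$,
$$
\Bigl|\sum_i\beta_iu(X_i)\Bigr|=C|\langle f,u\rangle|\le\|u\|\sqrt{2Cm}=o(m).
$$
The general case follows since $H$ is dense in $L^1(\mu)$ and $|\beta_i|\le1$.

(b) Put $\Delta:=f^+-f$. By (1), each product $(\beta_i^+-\beta_i)\Delta(X_i)$ is nonpositive. Hence $C\|\Delta\|^2\le\alpha^+y\Delta(x)$, which gives $\|\Delta\|\le1/C$. We also have $C^2\|\Delta\|^2\ge(\alpha^+)^2v(x)$. If $\alpha^+>0$, it follows that $y\Delta(x)\ge\alpha^+v(x)/C$, while $yf^+(x)\le1$.

(c) Add $(X,Y)$ to the training set. By (b), exchangeability, and the optimality of $f^+$, every $u\in H$ satisfies
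$$
\mathbb E\phi(Yf(X))\le\mathbb E\phi(Yf^+(X))+\frac1C\le\mathbb E\phi(Yu(X))+\frac{C\|u\|^2}{2m}+\frac1C .
$$
So the excess hinge risk tends to zero. The conditional excess risk of a score $t$ is at least $\min(\eta,1-\eta,|2\eta-1|)\,|t-s|$, and therefore $f(X)\to s(X)$ in probability.

Leaving out the first observation and using (b), we also get $f(X_1)-s(X_1)\to0$. Thus all but $o_P(m)$ of the negative observations in $D$ have $\alpha_i=1$. Now (2) follows from (a) with $u=\mathbf 1_D/\eta$ and the law of large numbers. ∎

For a non-degenerate distribution we fix sets $A,B\subseteq\{\eta>1/2\}$ of positive probability with $\delta_0:=\inf_B\eta-\sup_A\eta>0$. Put $c_A:=\frac13\int_A(1-\omega)\,d\mu$. By (1), (2), and $1/\eta\le2$ on $A$, with probability tending to one
$$
\#\{i:X_i\in A,\ f(X_i)\ge1\}\ge c_Am.\tag{3}
$$

We say that there is a *$c$-inversion* if, for some $t$,
$$
\mu(A\cap\{f>t\})\ge c\quad\text{and}\quad\mu(B\cap\{f\le t\})\ge c.
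$$
Every nondecreasing $g$ then errs by at least $\delta_0/2$ throughout one of these two sets, so $\Gamma_m\ge c\delta_0^2/4$. Moreover, a pair of independent test objects is misranked with probability at least $c^2$.

## 3 Standard kernels

In this section $\mathbf X=[0,1]^d$ and the kernel is *radial*:
$$
k(x,x')=\int_0^\infty e^{-|x-x'|^2/\sigma^2}\,W(d\sigma),\qquad T(\sigma):=W((0,\sigma]),\tag{4}
$$
where $W$ is a probability measure on $(0,\infty)$. All such kernels are universal [13]. We consider two classes.

- The kernel is *analytic* if $\int e^{b/\sigma^2}W(d\sigma)<\infty$ for some $b>0$. Examples are the Gaussian and rational quadratic kernels.
- The kernel has *finite smoothness* $\gamma>0$ if $T(\sigma)\asymp\sigma^\gamma$ for $\sigma\le1$. Examples are all Matérn kernels ($\sigma^2$ has a gamma distribution), among them the Laplace kernel, and $e^{-|x-x'|^\gamma}$ for $\gamma<2$ ($\sigma^{-2}$ has a stable distribution).

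**Theorem 1.** *Let $k$ be analytic or of finite smoothness. Let the distribution be non-degenerate, and let $\mu$ have a density. There is $c>0$ such that, for all large $m$, a $c$-inversion occurs with probability at least $c$. In particular, $\liminf_m\mathbb E\Gamma_m>0$.*

The theorem is an immediate consequence of the next two propositions, which are stated under its assumptions. In the analytic case take $t=1$. In the other case take $t=1-\epsilon h$ and $\delta=c/2$.

**Proposition 1.** *If $k$ is analytic, then for every measurable $D\subseteq\{\eta>1/2\}$, in probability,*
$$
\mu(D\cap\{f<1\})\to\int_D\omega\,d\mu,\qquad\mu(D\cap\{f>1\})\to\int_D(1-\omega)\,d\mu.
$$

**Proposition 2.** *Let $k$ have finite smoothness $\gamma$, and put $h:=m^{-\gamma/d}/C$.*

(a) *There are $\epsilon,c>0$ such that, for large $m$, $\mu(B\cap\{f\le1-\epsilon h\})\ge c$ with probability at least $c$.*

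(b) *For all $\epsilon,\delta>0$ there is $c'>0$ such that, for large $m$, $\mu(A\cap\{f>1-\epsilon h\})\ge c'$ with probability at least $1-\delta$.*

The proofs use three known facts.

- *The VC bound* [10]. Over a class of sets of VC dimension $V$, the expected largest deviation of the empirical measure from its mean is at most $K\sqrt{V/m}$. The same holds with a fixed bounded weight on the observations.
- *The Remez inequality* [6]. A polynomial of degree $q$ that is bounded in absolute value by $\tau$ on a fraction $\varphi$ of a cube is bounded by $(4d/\varphi)^q\tau$ on the whole cube.
- *Propagation of smallness* ([1], Theorem 4, with Cauchy's estimates). For $b,\varphi>0$ there are $K$ and $\theta\in(0,1)$ with the following property. Let a function be holomorphic and bounded by $M$ on $\{z\in\mathbb C^d:|\operatorname{Im}z|^2<b\}$. If it is bounded by $\tau$ on a subset of $[0,1]^d$ of volume $\varphi$, then it is bounded by $K\tau^\theta M^{1-\theta}$ on $[0,1]^d$.

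*Proof of Proposition 1.* By (1) and (4), $f-1$ is holomorphic and bounded by $Km$ on $\{|\operatorname{Im}z|^2<b\}$. Put $\tau:=\exp(-\ln^2m)$. Since $f\to-1$ on $\{\eta<1/2\}$, we have $\sup_{\mathbf X}|f-1|\ge1$ with probability tending to one. Propagation of smallness therefore shows that the volume of $\{|f-1|\le2\tau\}$ tends to zero in probability. So does its $\mu$-measure.

Chebyshev expansions of holomorphic functions converge geometrically. Hence there is a polynomial $\pi$ of degree $O(\ln^2m)$ with $|f-1-\pi|\le\tau$ on $\mathbf X$. Sublevel sets of such polynomials have VC dimension $o(m)$. Uniformly over these sets $S$,
$$
\frac1m\sum_{i:X_i\in D\cap S,\,Y_i=1}\frac1{\eta(X_i)}=\mu(D\cap S)+o_P(1).
$$

A positive observation with $\alpha_i>0$ has $\pi(X_i)\le\tau$. So (2) gives
$$
\int_D\omega\,d\mu\le\mu(D\cap\{\pi\le\tau\})+o_P(1)\le\mu(D\cap\{f<1\})+o_P(1).
$$
A positive observation with $\alpha_i<1$ has $\pi(X_i)\ge-\tau$, and in the same way $\int_D(1-\omega)\,d\mu\le\mu(D\cap\{f>1\})+o_P(1)$. The two integrals add up to $\mu(D)$, so both bounds are asymptotic equalities. ∎

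*Proof of Proposition 2(a).* The spectral density of $k$ is proportional to $\int\sigma^de^{-\sigma^2|\xi|^2/4}W(d\sigma)$. Keeping only the values of $\sigma$ comparable with $1/(1+|\xi|)$ shows that it is at least $(1+|\xi|)^{-d-\gamma}/K$. A smooth bump of height 1 and radius $\rho\le1$ therefore has squared norm at most $K\rho^{-\gamma}$. Taking the inner product with this bump gives $v(x)\ge\rho^\gamma/K$ whenever no training object lies within distance $\rho$ of $x$.

Let $\alpha^+(x)$ be the coefficient of an added observation $(x,1)$. By exchangeability and (2), applied to $m+1$ observations,
$$
\mathbb E\int_B\alpha^+\,d\mu\to\int_B\omega\,d\mu=:4c>0.
$$
Hence $\mathbb P(X\in B,\ \alpha^+(X)\ge c)\ge3c-o(1)$.

Let $p$ be the density of $\mu$. For almost every $x$, the expected number of training objects within distance $\rho_0m^{-1/d}$ of $x$ tends to $K\rho_0^dp(x)$. So for small $\rho_0$ and large $m$, the probability that a training object is this close to $X$ is at most $c/2$.

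Lemma 1(b), with $\epsilon:=c\rho_0^\gamma/K$, now gives $\mathbb E\mu(B\cap\{f\le1-\epsilon h\})\ge2c$. The claim follows because this measure is at most 1. ∎

For part (b) we must pass from the training objects in (3) to test objects. The next lemma, which uses only $|\beta_i|\le1$, shows that $f$ cannot have narrow spikes at the training objects.

**Lemma 2.** *Let $k$ have finite smoothness $\gamma$. Fix an integer $q>d+\gamma$ and put $\theta:=\min(\gamma,1)/2$. Divide $\mathbf X$ into cubic cells of side $r$. On each cell $Q$ we can write $f-1=\pi_Q+e_Q$, where $\pi_Q$ is a polynomial of degree at most $q$ and*
$$
|e_Q(x)|\le\Lambda_Q,\qquad|e_Q(x)-e_Q(x')|\le\Lambda_Q\Bigl(\frac{|x-x'|}r\Bigr)^\theta,\qquad\sum_Q\Lambda_Q\le\frac{Kmr^\gamma}C .
$$

*Proof.* Define the *size* of a function on $Q$ as the least $\Lambda_Q$ for which it satisfies the first two inequalities. Fix $z$, and put $D_Q:=1+\operatorname{dist}(z,Q)/r$. On $Q$, the derivatives of order $j\le q+1$ of $x\mapsto e^{-|x-z|^2/\sigma^2}$ are bounded by $K\sigma^{-j}e^{-\operatorname{dist}(z,Q)^2/(2\sigma^2)}$.

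For $\sigma\le r$, this function has size at most $K(r/\sigma)^\theta D_Q^{-d-1}$. For $\sigma>r$, subtract its Taylor polynomial of degree $q$ at the centre of $Q$. The remainder has size at most
$$
K(r/\sigma)^{q+1}\bigl(1+\operatorname{dist}(z,Q)/\sigma\bigr)^{-d-1}\le K(r/\sigma)^{q-d}D_Q^{-d-1}.
$$

Integrate these bounds against $W$ over dyadic ranges of $\sigma$, using $T(\sigma)\le K\sigma^\gamma$ and $\theta<\gamma<q-d$. We find that $k(z,\cdot)$ is a polynomial plus a function of size at most $Kr^\gamma D_Q^{-d-1}$. Since $\sum_QD_Q^{-d-1}\le K$, summing over $z=X_i$ in (1) completes the proof. ∎

*Proof of Proposition 2(b).* Take $r:=1/\lceil(m/N)^{1/d}\rceil$ for a large constant $N$. Let $\mathcal S$ be the class of sets that have the form $\{\pi\ge0\}$ on each cell, where $\pi$ depends on the cell and has degree at most $q$. Its VC dimension is at most $Km/N$. Choose $N$ so that, with probability at least $1-\delta/2$, the empirical and true measures of $A\cap S$ differ by at most $c_A/8$ for all $S\in\mathcal S$. We work on the intersection of this event with (3).

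Call a cell *heavy* if $\Lambda_Q>Mh$. By Lemma 2, the heavy cells have total volume at most $KN^{1+\gamma/d}/M$. Choose the constant $M$ so that their $\mu$-measure is at most $c_A/8$. Call a cell *active* if it is not heavy and contains a training object with $f\ge1$. For such a cell, let $\varphi_Q$ be the fraction of its volume on which $\pi_Q\ge-Mh$.

The union of the heavy cells and of the sets $\{\pi_Q\ge-Mh\}$ in the active cells belongs to $\mathcal S$. It contains every training object with $f\ge1$. Also, the cellwise averages of $p\mathbf 1_A$ converge to $p\mathbf 1_A$ in $L^1$. Therefore
$$
\sum_{Q\text{ active}}\mu(A\cap Q)\,\varphi_Q\ge\tfrac34c_A-o(1)\ge\tfrac12c_A .
$$
So the active cells with $\varphi_Q\ge c_A/4$ cover a part of $A$ of measure at least $c_A/4$. In each of these cells one of two things happens.

1. We have $\pi_Q>Mh$ on a fraction at least $c_A/8$ of the cell. Then $f>1$ there.
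2. We have $|\pi_Q|\le Mh$ on a fraction at least $c_A/8$ of the cell. By the Remez inequality $|\pi_Q|\le Kh$ on $Q$, and so $|\nabla\pi_Q|\le Kh/r$. Hence $|f(x)-f(x')|\le Kh(|x-x'|/r)^\theta$ on $Q$. It follows that $f>1-\epsilon h$ at all points of $Q$ within a fixed multiple of $r$ from the training object with $f\ge1$.

In both cases $f>1-\epsilon h$ on a fraction of the cell that is bounded below independently of $m$. Using the convergence of the cellwise averages once more gives the claim. ∎

## 4 Prefix kernels

Now let $\mathbf X=\{0,1\}^{\mathbb N}$, with densities taken with respect to the uniform measure. Interleaving binary digits turns any distribution with a density on $[0,1]^d$ into one with a density on $\mathbf X$. The *cell of level $j$* containing $x$, denoted $[x]_j$, consists of the sequences with the same first $j$ digits. A *prefix kernel* is
$$
k(x,x'):=\sum_{j\ge0}w_j\mathbf 1\{x'\in[x]_j\},\qquad w_j>0,\quad\sum_jw_j=1.
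$$
Put $T_j:=\sum_{l>j}w_l$. The kernel is continuous, and it is universal since $H$ contains the indicators of all cells.

For $h\in(0,1]$ define
$$
a_h(t,y):=\min\Bigl(1,\frac{(1-yt)^+}h\Bigr),\qquad G_h(t):=\frac{a_h(t,-1)}{a_h(t,1)+a_h(t,-1)}.
$$
The function $G_h$ is nondecreasing and $(1/h)$-Lipschitz. It rises from $0$ to $1/2$ on $[-1,-1+h]$ and from $1/2$ to $1$ on $[1-h,1]$. We have
$$
\mathbb E\bigl(Ya_h(t,Y)\mid X=x\bigr)=\bigl(a_h(t,1)+a_h(t,-1)\bigr)\bigl(\eta(x)-G_h(t)\bigr),\tag{5}
$$
and the first factor on the right is at least 1.

**Theorem 2.** *Let $k$ be a prefix kernel and let $\mu$ have a density.*

(a) *Suppose $T_{j+1}/T_j\to1$, and put $h:=T_{\lfloor\log_2m\rfloor}/C$. Then, for every $\eta$,*
$$
\mathbb E\bigl(G_h(f_m(X))-\eta(X)\bigr)^2\to0.\tag{6}
$$

(b) *Otherwise, $\limsup_m\mathbb E\Gamma_m>0$ for every non-degenerate distribution.*

For example, (a) applies to $k=1-1/(\ell+2)$, where $\ell$ is the length of the common prefix. For noisy distributions, (6) is equivalent to the expansion
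$$
f_m(X)=s(X)\bigl(1-h\,\omega(X)\bigr)+o_P(h).
$$

The idea of the proof is that a rough kernel gives each training object a spike of height $h\beta_i$, which test objects do not see. These spikes round off the corner of the hinge loss.

*Proof of Theorem 2(a).* Fix a positive integer $R$, and put $L:=\lfloor\log_2m\rfloor-R$ and
$$
F_j(x):=\frac1C\sum_{l\le j}w_l\sum_{i:X_i\in[x]_l}\beta_i,\qquad F_{-1}:=0,\qquad F:=F_L.
$$

*Separating the spikes.* The function $p^*(x):=\sup_j2^j\mu([x]_j)$ is finite almost everywhere, by martingale convergence. For fixed $x$,
$$
\mathbb E\sum_{j>L}w_j\,\#\{i:X_i\in[x]_j\}\le2^{R+1}p^*(x)\max_{j>L}w_j=o(T_L),
$$
because $w_j=o(T_{j-1})$. Also $T_L/C\sim h$. Applying the bound at $X$, and at $X_1$ with the first observation omitted, we obtain
$$
f(X)=F(X)+o_P(h),\qquad f(X_1)=F(X_1)+h\beta_1+o_P(h).\tag{7}
$$
By (1), $\alpha_1$ is the projection of $\alpha_1+(1-Y_1f(X_1))/h$ onto $[0,1]$. Substituting (7) gives
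$$
\alpha_1=a_h(F(X_1),Y_1)+o_P(1).\tag{8}
$$

*A monotonicity inequality.* On a cell of level $j$, both $F_j$ and $F_{j-1}$ are constant, and their difference has the sign of the sum of the $\beta_i$ over the cell. Since $G_h$ is nondecreasing,
$$
\sum_i\beta_i\bigl(G_h(F_j(X_i))-G_h(F_{j-1}(X_i))\bigr)\ge0.
$$
Summing over $j\le L$ gives $\sum_i\beta_i(G_h(F(X_i))-1/2)\ge0$. Combine this with Lemma 1(a) for $u=\eta-1/2$, and then use (8) and exchangeability. The result is
$$
\limsup_m\mathbb E\,\frac1m\sum_iY_i\,a_h(F(X_i),Y_i)\bigl(\eta(X_i)-G_h(F(X_i))\bigr)\le0.\tag{9}
$$

*Passing to test objects.* On each cell $Q$ of level $L$, the summand in (9) is a linear combination of the four fixed functions $\mathbf 1\{y=\pm1\}$ and $\eta(x)\mathbf 1\{y=\pm1\}$, with coefficients in $[-1,1]$. Replacing the empirical distribution by the true one therefore changes the expectation by at most
$$
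4\sum_Q\sqrt{\mu(Q)/m}\le4\cdot2^{-R/2}.
$$
By (5), $\limsup_m\mathbb E(\eta(X)-G_h(F(X)))^2\le4\cdot2^{-R/2}$. By (7) we may replace $F$ by $f$. Finally, let $R\to\infty$. ∎

*Proof of Theorem 2(b).* First, $F_l\le1$ everywhere, for all $l$. Otherwise, choose $x$ and the first $l$ with $F_l(x)>1$. The sum of the $\beta_i$ over $[x]_l$ is positive. Passing repeatedly to a subcell with a positive sum, we reach a training object with $\beta_i>0$ and $f(X_i)>1$, contrary to (1).

By assumption, there is $\theta>0$ such that $w_j\ge\theta T_j$ for infinitely many $j$. Take $m=2^j$ for these $j$, and consider the $m$ cells of level $j$.

*High scores in $A$.* The expected fraction of training objects lying in cells with more than $N$ training objects is at most $\mathbb E\min(1,p^*(X)/N)$. Choose $N$ to make this at most $c_A/8$. The expected fraction lying in $A\cap Q$ for cells $Q$ with $\mu(A\cap Q)<c_A/(8m)$ is also at most $c_A/8$. Replacing one observation changes either fraction by $O(N/m)$. By McDiarmid's inequality, both are at most $c_A/4$ with probability tending to one.

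By (3), there remain at least $c_Am/(2N)$ cells $Q$ with $\mu(A\cap Q)\ge c_A/(8m)$ that contain at most $N$ training objects, one of which has $f\ge1$. On such a cell $f$ varies by at most $NT_j/C$. So, with probability tending to one,
$$
\mu\bigl(A\cap\{f\ge1-NT_j/C\}\bigr)\ge c_A^2/(16N).
$$

*Low scores in $B$.* Fix an integer $M>N/\theta$, and put $t:=1-Mw_j/C$, so that $t<1-NT_j/C$. Suppose a cell contains exactly $M$ training observations, all negative. If all of them have $\alpha_i=1$, then $f\le F_j\le t$ on the cell, since $F_{j-1}\le1$. If not, one of them has $f(X_i)\le-1$, and $f\le-1+MT_j/C\le t$ on the cell.

For $\mu$-almost every $x$, the probability that $[x]_j$ is such a cell tends to
$$
e^{-p(x)}\bigl(p(x)(1-\eta(x))\bigr)^M/M!>0,
$$
where $p$ is the density. Hence $\mathbb E\mu(B\cap\{f\le t\})$ is bounded away from zero. For some $c>0$, a $c$-inversion therefore occurs with probability at least $c$ along this subsequence. ∎

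**Remark.** No kernel works for all distributions with atoms. At an atom with $1/2<\eta<1$, (1) and Lemma 1(a) force $f=1$ with probability tending to one, so two such atoms receive the same score.

## 5 Logarithmic kernels

We return to radial kernels (4) on $[0,1]^d$. Call such a kernel *logarithmic* if $T(\sigma)\sim b\ln^{-a}(1/\sigma)$ as $\sigma\to0$, for some $a,b>0$. A mixture of the Gaussian kernel with an arbitrarily small proportion of a logarithmic kernel is logarithmic.

**Theorem 3.** *Let $k$ be logarithmic and $C=m^{o(1)}$. Let the distribution be noisy, let $\mu$ have a bounded density, and suppose that, for some $\kappa>0$, as $\lambda\to0$,*
$$
\inf_{u\in H}\bigl(\lambda\|u\|^2+\mathbb E\phi(Yu(X))\bigr)-\mathbb E\phi(Ys(X))=O(\lambda^\kappa).\tag{10}
$$
*Then (6) holds with $h:=T(m^{-1/d})/C$.*

Condition (10) is the usual assumption behind learning rates for SVMs [18]. It holds, for example, if the $\delta$-neighbourhood of the boundary of $\{\eta>1/2\}$ has volume $O(\delta^{\kappa'})$ for some $\kappa'>0$. Indeed, the spectral density of $k$ is bounded below by a power of $1/(1+|\xi|)$, so the mollification of $s$ at scale $\delta$ has norm at most polynomial in $1/\delta$.

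*Proof.* Since $h=m^{-o(1)}$, every negative power of $m$ is $o(h)$. Fix $\epsilon\in(0,1/4)$; the constants $K$ below do not depend on it.

*Separating the spikes.* Write $k=k'+k''$, where $k''$ is the part of (4) with $\sigma\le\sigma_0:=m^{-(1+\epsilon)/d}$. Let $H'$ and $H''$ be the corresponding Hilbert spaces. Put
$$
h':=T(\sigma_0)/C,\qquad F:=\frac1C\sum_i\beta_ik'(X_i,\cdot),\qquad e_i:=f(X_i)-F(X_i)-h'\beta_i.
$$
Then $h'/h\to(1+\epsilon)^{-a}$. The bounded density gives
$$
\sup_x\int k''(x,\cdot)\,d\mu\le Km^{-1-\epsilon},\tag{11}
$$
so $\mathbb E|f(X)-F(X)|$ and $\mathbb E|e_i|$ are $o(h)$.

Define the smoothed hinge loss
$$
\ell(t,y):=\max_{\alpha\in[0,1]}\bigl(\alpha(1-yt)-h'\alpha^2/2\bigr).
$$
It is 1-Lipschitz in $t$, lies between $\phi(yt)-h'/2$ and $\phi(yt)$, and has derivative $-ya_{h'}(t,y)$. By (5), its conditional risk is minimized at $s(1-h'\omega)$. Since $G_{h'}$ is $(1/h')$-Lipschitz, the conditional excess risk at $t$ is at least
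$$
\tfrac12h'\bigl(G_{h'}(t)-\eta\bigr)^2.\tag{12}
$$
Let $\mathcal R^*$ be the Bayes risk for $\ell$.

By (1), $\alpha_i$ attains the maximum defining $\ell(F(X_i)+e_i,Y_i)$. Hence, for $u\in H'$,
$$
\begin{aligned}
\sum_i\bigl(\ell(F(X_i),Y_i)-\ell(u(X_i),Y_i)\bigr)&\le C\langle F,u-F\rangle_{H'}+2\sum_i|e_i|\\
&\le\frac C2\bigl(\|u\|_{H'}^2-\|F\|_{H'}^2\bigr)+2\sum_i|e_i|.
\end{aligned}\tag{13}
$$

*A comparison function.* By (10) with $\lambda=C/m$, there are $u_m\in H$ for which both $C\|u_m\|^2/m$ and the excess hinge risk are $o(h)$. As in the proof of Lemma 1(c), $(u_m(X)-s(X))/h\to0$ in probability. Choose $\zeta\in H$, not depending on $m$, with $\int|\zeta-s\omega|\,d\mu\le\epsilon$.

The conditional excess $\ell$-risk of $u_m-h'\zeta$ is at most the conditional excess hinge risk of $u_m$ plus
$$
h'|\zeta-s\omega|+\min\bigl(|u_m-s|,\ h'(\|\zeta\|_\infty+1)\bigr).
$$
By bounded convergence, its mean is at most $\epsilon h'+o(h)$.

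Take the decomposition $u_m-h'\zeta=u+u''$ of least norm, with $u\in H'$ and $u''\in H''$. By (11) and Schur's test, $\|u''\|^2_{L^2(\mu)}\le Km^{-1-\epsilon}\|u''\|^2_{H''}\le Km^{-\epsilon}$. Using this $u$ in (13) gives
$$
\mathbb E\Bigl(\frac1m\sum_i\ell(F(X_i),Y_i)+\frac C{2m}\|F\|_{H'}^2\Bigr)\le\mathcal R^*+\epsilon h'+o(h).\tag{14}
$$

*Passing to test objects.* Let $\bar\ell$ be $\ell$ with its first argument clipped to $[-1,1]$. Then $0\le\bar\ell\le\min(\ell,2)$, and clipping does not change $G_{h'}$. Divide $\mathbf X$ into cubes of side about $m^{-(1-\epsilon)/d}$, and let $\bar x$ be the centre of the cube containing $x$. Splitting (4) at $m^{-(1-2\epsilon)/d}$ gives
$$
\|k'(x,\cdot)-k'(\bar x,\cdot)\|_{H'}^2\le2\bigl(T(m^{-(1-2\epsilon)/d})-T(\sigma_0)\bigr)+Km^{-2\epsilon/d}\le K\epsilon Ch.
$$

For a function $\psi$ that is constant on each cube, put
$$
Z_\psi:=\sup_{u\in H'}\Bigl((P-P_m)\,\bar\ell\bigl(\psi(x)+u(x)-u(\bar x),y\bigr)-\frac C{2m}\|u\|_{H'}^2\Bigr),
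$$
where $P$ and $P_m$ are the true and empirical means over $(x,y)$. Symmetrize with independent random signs $\varepsilon_i$. The contraction inequality allows a 1-Lipschitz loss to be removed even when the supremum contains a fixed penalty ([12], Theorem 7). Thus
$$
\mathbb EZ_\psi\le\frac1m\,\mathbb E\sup_u\Bigl(2\sum_i\varepsilon_i\bigl(u(X_i)-u(\bar X_i)\bigr)-\frac C2\|u\|_{H'}^2\Bigr)
=\frac2C\,\mathbb E\|k'(X,\cdot)-k'(\bar X,\cdot)\|_{H'}^2\le K\epsilon h.
$$

Since $|F|\le m$, the function $x\mapsto F(\bar x)$ is within $1/m$ of one of $\exp(Km^{1-\epsilon}\ln m)$ fixed functions $\psi$. Replacing one observation changes $Z_\psi$ by at most $2/m$. McDiarmid's inequality and the union bound give
$$
\mathbb E\max_\psi Z_\psi\le K\epsilon h+Km^{-\epsilon/2}\sqrt{\ln m}=K\epsilon h+o(h).
$$
Together with (14), this yields $\mathbb E\bar\ell(F(X),Y)\le\mathcal R^*+K\epsilon h+o(h)$.

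By (12), $\limsup_m\mathbb E(G_{h'}(F(X))-\eta(X))^2\le K\epsilon$. We may replace $F$ by $f$, and $\sup|G_h-G_{h'}|\le K\epsilon$. Let $\epsilon\to0$. ∎

## 6 Venn–Abers predictors based on SVMs

An IVAP [19, 20] uses an independent calibration set of size $n$. Let $N[a,b]$ be the number of calibration scores in $[a,b]$, and let $N_+[a,b]$ be the number of these with a positive label. By the max–min formula for isotonic regression [2], the two probabilities that the IVAP assigns to a test score $t$ are
$$
p_j(t)=\max_{a\le t}\min_{b\ge t}\frac{N_+[a,b]+j}{N[a,b]+1}=\min_{b\ge t}\max_{a\le t}\frac{N_+[a,b]+j}{N[a,b]+1},\qquad j=0,1.\tag{15}
$$
They are merged into $\hat p:=p_1/(1-p_0+p_1)$, which is nondecreasing in $t$. A CVAP uses each of a fixed number of equal folds for calibration in turn, and replaces $p_1$ and $1-p_0$ in this formula by their geometric means over the folds.

**Proposition 3.** *Let $m,n\to\infty$. Under the assumptions of Theorem 1, the expected excess log loss of the IVAP over the Bayes predictor is bounded away from zero. Under those of Theorem 2(a) or Theorem 3, it tends to zero for both the IVAP and the CVAP.*

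*Proof.* The first statement follows from Theorem 1 and Pinsker's inequality.

For the second, condition on the SVM. The log loss of $\hat p$ exceeds that of the $p_j$ corresponding to the true label by $\ln(1+p_1-p_0)\le p_1-p_0$. Isotonic regression maximizes the likelihood [2]. By exchangeability, the expected loss of that $p_j$ is therefore at most the expected loss of any fixed nondecreasing calibrator $g$.

To bound the width, let $t\le t'$. Choose the optimal $a$ in the first expression (15) for $p_1(t)$, and the optimal $b$ in the second expression for $p_0(t')$. This gives $p_1(t)-p_0(t')\le1/(N[t,t']+1)$. Take $t$ and $t'$ to be the $u$- and $(u+\delta)$-quantiles of the score, and integrate over $u\in(0,1-\delta)$. Since $p_0$ is nondecreasing, for $\delta=n^{-1/2}$ we get
$$
\mathbb E(p_1-p_0)\le2\delta+\frac1{n\delta}=\frac3{\sqrt n}.
$$
(A similar bound on the loss, for distinct scores, is Theorem 4 of [24].)

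Now take $g$ to be $G_h$ truncated to $[\epsilon,1-\epsilon]$, use (6), and let $\epsilon\to0$. For the CVAP, the inequality between geometric and arithmetic means bounds the loss by the average of the same bounds over the folds. ∎

For illustration, take the example of [20], in which $\eta(X)$ is uniform on $[0,1]$; say, $X$ is uniform and $\eta(x)=x$. There the best sigmoid has asymptotic excess log loss $0.09$ bits. Let the kernel be Gaussian.

For a lower bound, consider a calibrator with $g(1)=c$; values $c<1/2$ only increase the bound below. Apply Proposition 1 with $\omega\ge1-\eta$ and $1-\omega\ge2\eta-1$ on $\{\eta>1/2\}$, and treat $\{\eta<1/2\}$ symmetrically. This gives
$$
\Gamma_m\ge\frac16\min_{c\in[1/2,1]}\bigl((1-c)^4+2(c-\tfrac12)^4\bigr)-o_P(1)\ge0.0018-o_P(1).
$$

For an upper bound, use the calibrator with steps at $-1$, $0$, and $1$. Given $\eta>1/2$, the event $f<1$ has limiting probability $z:=2\ln2-1$. The frequency of positive labels tends to $1/(4z)$ on this event and to $1/(2-2z)$ on its complement. The resulting excess log loss is about $0.0648$ bits.

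So, asymptotically, the IVAP based on the Gaussian SVM loses between $0.005$ and $0.065$ bits. It improves on every sigmoid but does not reach the Bayes loss. With an arbitrarily small logarithmic component added to the kernel, and $C=m^{o(1)}$, its excess loss tends to zero.

## 7 Comparison with earlier results

Zhang [23] and Bartlett and Tewari [4] study the estimation of probabilities through the minimizer of the population risk. Their conclusions concern the limit of the scores, which is the same for all the kernels considered here. They do not cover calibrators that depend on $m$ and magnify a shrinking neighbourhood of $\pm1$, as isotonic regression does. Wang, Shen, and Liu [21] recover probabilities by training many SVMs with different class weights, whereas Theorems 2 and 3 use the score of one unweighted SVM.

Steinwart [17] showed that, for the Gaussian kernel and suitable distributions and regularization, the fraction of support vectors tends to twice the Bayes risk. Proposition 1 is a local, out-of-sample counterpart, and the idea of using analyticity to exclude scores equal to $\pm1$ is his. The stability argument in Lemma 1 is that of Bousquet and Elisseeff [5].

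It is classical that adding a diagonal to the kernel matrix amounts to a quadratic penalty on the slack [16], and smoothed hinge losses are well known [8]. Haas, Holzmüller, von Luxburg, and Steinwart [11] use sequences of spiky kernels to make minimum-norm interpolation consistent, and the splitting of the kernel in Sections 4 and 5 follows the same idea. Their work complements the inconsistency of interpolation with Laplace and Sobolev kernels [15, 7]. In our setting the kernel is fixed, and the SVM is regularized and consistent for classification. The analogous dichotomy appears only in the order of its scores, that is, in ranking in the sense of [9].

## 8 Conclusion

Whether an SVM can be calibrated to the true probabilities depends on the behaviour of its kernel near the diagonal. With the standard radial kernels the scores are asymptotically misordered, and neither Platt's scaling, isotonic regression, nor an IVAP can repair this. With sufficiently rough kernels, the vanishing distance from the score to $\pm1$ determines the probability.

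The threshold is found exactly only for prefix kernels. For radial kernels there remains a gap between logarithmic and power decay of $T$, and Theorem 3 needs regularity conditions that Theorem 2 does not. The negative results do not cover bandwidths that change with $m$, non-monotone calibrators, or CVAPs, which combine several scores. How much of the lost ranking a CVAP recovers is a natural question for further work.

## References

1. J. Apraiz, L. Escauriaza, G. Wang, and C. Zhang. Observability inequalities and measurable sets. *Journal of the European Mathematical Society*, 16, 2014.
2. R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.
3. P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Comment on "Support vector machines with applications". *Statistical Science*, 21, 2006.
4. P. L. Bartlett and A. Tewari. Sparseness vs estimating conditional probabilities: some asymptotic results. *JMLR*, 8, 2007.
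5. O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.
6. Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.
7. S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.
8. O. Chapelle. Training a support vector machine in the primal. *Neural Computation*, 19, 2007.
9. S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.
10. L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
11. M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
12. R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.
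13. C. A. Micchelli, Y. Xu, and H. Zhang. Universal kernels. *JMLR*, 7, 2006.
14. J. C. Platt. Probabilities for SV machines. In *Advances in Large Margin Classifiers*. MIT Press, 2000.
15. A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
16. J. Shawe-Taylor and N. Cristianini. On the generalization of soft margin algorithms. *IEEE Transactions on Information Theory*, 48, 2002.
17. I. Steinwart. Sparseness of support vector machines: some asymptotically sharp bounds. *NIPS*, 2003.
18. I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
19. V. Vovk and I. Petej. Venn–Abers predictors. *UAI*, 2014.
20. V. Vovk, I. Petej, and V. Fedorova. Large-scale probabilistic predictors with and without guarantees of validity. *NIPS*, 2015. Full version: arXiv:1511.00213.
21. J. Wang, X. Shen, and Y. Liu. Probability estimation for large-margin classifiers. *Biometrika*, 95, 2008.
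22. B. Zadrozny and C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. *KDD*, 2002.
23. T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32, 2004.
24. When does conformal recalibration improve proper scores? Exact MCB-DSC decomposition, break-even thresholds, score-guided conformalization, and cross-modality regimes. Preprint, arXiv:2612.43267.
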